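\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem*{assumptionA}{Assumption A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cM}{\mathcal{M}}

\title{Decoupling in Penalized Multivariate Linear Regression\\
with Many Densely Associated Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We derive the exact asymptotic risk of penalized multivariate linear regression with a nonrandom, possibly misspecified working precision matrix. We assume Gaussian errors, iid coefficient columns that are odd Lipschitz functions of Gaussian vectors, bounded operator norms, strong convexity in the fitted values, and a flatness condition under which dependence is spread evenly over the responses. As the number of responses grows, the estimator decouples into single-response regressions with the same design. Their weight matrix and noise covariance solve two explicit equations. The design is deterministic and may be collinear, the number of predictors is unrestricted, and the penalty may be any even, coercive, convex function of a column. For the lasso with an orthogonal design and iid unimodal coefficients, we also find the best working covariance in this class. It is the true covariance plus a positive multiple of the identity. The true covariance itself is strictly worse unless its spectrum degenerates to a point.
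\end{abstract}

\section{Introduction}

In multivariate linear regression, $q$ responses share one set of $p$ predictors. Weighting the residuals by a precision matrix has no effect on least squares, but it does change a penalized estimator.

Rothman et al.\ \cite{RLZ} found in simulations that such weighting improves $L_1$-penalized estimation, and Lee and Liu \cite{LL} gave theory for fixed $p$ and $q$. Both use a sparse precision matrix. Molstad \cite{Mol} bounded the error of the multivariate square-root lasso in terms of the largest error eigenvalue. Kotekal and Gao \cite{KG} found the minimax rate for a sparse mean in equicorrelated noise, which corresponds to $p=1$.

Ham et al.\ \cite{HPR} turned to dense precision matrices. They used an equicorrelated working covariance and compared it by simulation with the lasso and with an oracle that uses the true covariance. Their theorem fixes $p$ and $q$ and takes the working model to be correct. Their experiments leave three questions open. How much does a dense working precision change the risk? What does misspecification cost? Is the true covariance the right one to aim for? The competing estimators can differ by constant factors only, so the answers require the exact risk.

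Exact risks are known for Gaussian designs \cite{BM,CMW} and rotationally invariant designs \cite{GAK,LS}. For these random designs, message passing theory also allows nonseparable estimators \cite{BMN,FPRSS}. Universality theorems extend the separable theory to structured $N\times N$ Gram matrices whose off-diagonal entries are at most $N^{-1/2+o(1)}$ \cite{DSL,WZF,GJKP}, and a condition on fourth powers of these entries is used for basis pursuit in \cite{Proj}. These results do not cover our problem. Its Gram matrix is the Kronecker product of the working precision and $X^\top X$, which has off-diagonal entries of order one when predictors are correlated.

We show that a large number of responses can take the place of randomness in the design. Under Assumption A below, the joint estimator behaves like $q$ single-response estimators, and the dependence among responses reappears as a weight matrix and a noise covariance (Theorem \ref{thm:main}). This gives the in-sample prediction risk for every design of bounded norm, with no relation imposed between $n$, $p$ and $q$. It gives the estimation risk when the design is well conditioned or the penalty is strongly convex. We then study misspecified equicorrelation weights (Proposition \ref{prop:cs}). Finally, for the lasso with an orthogonal design and unimodal coefficients, we find the best working covariance and show that the oracle can be beaten (Theorem \ref{thm:best}).

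The proof uses the iteration of orthogonal, or vector, approximate message passing \cite{OW,MP,RSF}, started in its stationary state as in \cite{LS}. We analyze it with Stein's method on Gaussian space \cite{Cha,NP}. The main new step is Lemma \ref{lem:word}. It is an analogue of asymptotic freeness \cite{Voi} between deterministic matrices and dependent random block-diagonal matrices, and it holds uniformly in the block size.

\section{Problem setup and the equivalent single-response problem}

Let $Y=XB_*+E$, where $X\in\R^{n\times p}$ is nonrandom and the rows of $E$ are iid $N_q(0,\Sigma)$. Write $B_k$ for the $k$th column of $B$. Given a nonrandom working precision $\Omega\succeq0$ and a penalty $\rho:\R^p\to\R$, we study
\begin{equation}\label{eq:est}
\hat B\in\argmin_{B\in\R^{p\times q}}\Big[\tfrac12\tr\{(Y-XB)\Omega(Y-XB)^\top\}+\sum_{k=1}^q\rho(B_k)\Big].
\end{equation}
For $\rho=\lambda\|\cdot\|_1$, the choice $\Omega=I$ gives the lasso and $\Omega=\Sigma^{-1}$ gives the oracle of \cite{HPR}.

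The estimator depends only on $B_*$, $X^\top X$ and $X^\top E$. Their joint law is unchanged if we replace $X$ by $(X^\top X)^{1/2}$ and give $E$ exactly $p$ rows. We do so from now on. Thus $X$ is $p\times p$ and possibly singular.

For a symmetric matrix $W$ and vectors $\beta,\xi\in\R^p$, the single-response problem is
\begin{equation}\label{eq:single}
\hat b\in\argmin_{b\in\R^p}\Big[\tfrac12(b-\beta)^\top X^\top WX(b-\beta)-\xi^\top X(b-\beta)+\rho(b)\Big],\qquad h=X(\hat b-\beta).
\end{equation}
If $W\succ0$, this is penalized generalized least squares with weight $W$ and response $X\beta+W^{-1}\xi$. We let $\beta$ have the law of a column of $B_*$, and we let $\xi\sim N_p(0,V)$ be independent of $\beta$.

It remains to specify $W$ and $V$. Write $\Omega=\sum_i\omega_iu_iu_i^\top$ with orthonormal $u_i$, and put $\sigma_i=u_i^\top\Sigma u_i$. Let $\alpha\ge0$ be the constant in (A1) below, which is zero for the lasso, and put $\tilde\omega_i=\omega_i+\alpha$. For $t\in[0,1]$, let $w(t)>0$ solve
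\begin{equation}\label{eq:w}
\sum_{i=1}^q\frac{w-\tilde\omega_i}{(1-t)w+t\tilde\omega_i}=0.
\end{equation}
This is Bruggeman's effective medium equation \cite{Bru}. Each summand increases strictly in $w$. The root is therefore unique, is continuous in $t$, and lies between the extreme $\tilde\omega_i$.

For a symmetric $p\times p$ matrix $0\preceq H\preceq I$, define the commuting matrices
\[
W=w(H)-\alpha I,\quad \chi=Hw(H)^{-1},\quad S_i=\{I+(\omega_iI-W)\chi\}^{-1},\quad M_i=(W-\omega_iI)S_i .
\]
We require $H$ and $V\succ0$ to satisfy
\begin{align}
\E[\nabla_\xi h]&=\chi,\label{eq:fp1}\\
V&=\frac1q\sum_{i=1}^q\big\{\omega_i^2\sigma_iS_i^2+M_i\cov(h-\chi\xi)M_i\big\}.\label{eq:fp2}
\end{align}

\begin{remark}
Suppose that $\alpha=0$. Then \eqref{eq:fp1} says that $H$ is the expected hat matrix of \eqref{eq:single}. The first term in \eqref{eq:fp2} is filtered error. The second is shrinkage error that the weighting passes from one response to the others. If $\Omega=\Sigma^{-1}$, then $1/w(0)$ and $1/w(1)$ are the harmonic and arithmetic means of the eigenvalues of $\Sigma$.
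\end{remark}

\section{Asymptotic statistical properties}

We let $q\to\infty$. Every object may depend on $q$, including $n$, $p$, $X$ and $\rho$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. We call a sequence of $q\times q$ matrices $A$ \emph{flat} if
\[
\frac1q\sum_{k,l}\Big(A-\frac{\tr A}{q}I\Big)_{kl}^4\to0 .
\]

\begin{assumptionA}
The following hold for a constant $L>1$.
\begin{enumerate}
\item[(A1)] The penalty $\rho$ is even and $\rho(b)\to\infty$ as $\|b\|\to\infty$. For some $\alpha\ge0$, the function $\rho(b)-\alpha\|Xb\|^2/2$ is convex and the eigenvalues of $\Omega+\alpha I$ lie in $[1/L,L]$.
\item[(A2)] The matrix $\Gamma=\Omega\Sigma\Omega$ satisfies $\|\Gamma\|\le L$ and $\tr\Gamma/q\ge1/L$.
\item[(A3)] $\|X\|\le L$ and $B_{*k}=\psi(g_k)$, where $\psi:\R^p\to\R^p$ is odd and $L$-Lipschitz, and the $g_k$ are iid $N_p(0,I)$ and independent of $E$.
\item[(A4)] $\Omega^a$ and $\Omega^a\Gamma\Omega^b$ are flat for all fixed integers $a,b\ge0$.
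\end{enumerate}
\end{assumptionA}

When $\Omega$ is well conditioned, (A1) allows any norm as the penalty, even if $p>n$. A fixed ridge term in $\rho$ allows $\Omega$ to be singular. Condition (A2) permits eigenvalues of $\Sigma$ of order $q$ if $\Omega$ downweights them. Condition (A3) covers Bernoulli--Gaussian entries on a given set of relevant predictors, as well as centered uniform entries. These are the two models simulated in \cite{HPR}. Entries within a column may also be dependent. If $n$ grows, (A3) puts the coefficients on the scale of their standard errors.

Condition (A4) is our notion of dense dependence. A matrix of bounded norm is flat if the largest absolute entry of $A-q^{-1}\tr(A)I$ tends to zero, at any rate. Flatness survives perturbations of bounded norm and rank $o(q)$. Thus (A4) holds almost surely when $\Omega$ and $\Sigma$ have arbitrary bounded spectra and common Haar-distributed eigenvectors, as in the fully corrupted model of \cite[Section 8.2]{HPR}. It also holds for correctly specified factor models with $o(q)$ factors and a fixed common specific variance.

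Let $d_W$ denote the 2-Wasserstein distance between the laws of two random vectors.

\begin{theorem}\label{thm:main}
Under (A1)--(A4), equations \eqref{eq:fp1}--\eqref{eq:fp2} have a solution. Take any solution, and let $\hat\xi_k$ be the $k$th column of $(Y-X\hat B)\Omega+WX(\hat B-B_*)$. Then $\hat B_k$ solves \eqref{eq:single} with $(\beta,\xi)$ replaced by $(B_{*k},\hat\xi_k)$, and
\begin{equation}\label{eq:dec}
\frac1{pq}\sum_{k=1}^qd_W^2\big\{(B_{*k},\hat\xi_k),(\beta,\xi)\big\}\to0 .
\end{equation}
In particular, for $F=X$,
\begin{equation}\label{eq:risk}
\frac1{pq}\|F(\hat B-B_*)\|_F^2-\frac1p\E\|F(\hat b-\beta)\|^2\to0\quad\text{in }L^1 .
\end{equation}
If also $X^\top X\succeq I/L$, or $\rho(b)-\|b\|^2/(2L)$ is convex, then \eqref{eq:risk} holds for every nonrandom $F$ with $\|F\|\le L$.
\end{theorem}

The last statement covers squared Frobenius error and model error. The two matrices $\Omega$ and $\Sigma$ affect the limit only through the pairs $(\omega_i,\sigma_i)$. Misspecification therefore matters only through the true variances along the working eigenvectors.

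\section{Equicorrelation weights under model misspecification}

Fix $\eta>0$ and $\theta\in(0,1)$, and use the working model of \cite{HPR},
\[
\Omega=\big[\eta^2\{(1-\theta)I+\theta1_q1_q^\top\}\big]^{-1},\qquad \omega=1/\{\eta^2(1-\theta)\}.
\]
Let the truth be $\Sigma=\Sigma_0+d\,1_q1_q^\top$, where $0\le d\le L$ and $0\preceq\Sigma_0\preceq LI$. Assume that $\Sigma_0$ is flat and that $v_0=\tr\Sigma_0/q\ge1/L$. Let $\hat b_0$ minimize $\omega\|y-Xb\|^2/2+\rho(b)$, where $y\mid\beta\sim N_p(X\beta,v_0I)$.

\begin{proposition}\label{prop:cs}
Assume (A3) and one of the following:
\begin{enumerate}
\item[(a)] $\rho$ is even and $\rho(b)-\|b\|^2/(2L)$ is convex;
\item[(b)] $\rho=\lambda\|\cdot\|_1$ with fixed $\lambda>0$, $X^\top X\succeq I/L$, and $\log p=o(q)$.
\end{enumerate}
Then $(pq)^{-1}\|\hat B-B_*\|_F^2-p^{-1}\E\|\hat b_0-\beta\|^2\to0$ in probability.
\end{proposition}

Separate regressions face the average error variance $v_0+d$. The equicorrelation weight removes all of $d$, even when $\theta$ is wrong. The remaining correlations neither help nor hurt it in the limit. This agrees with the robustness reported in \cite{HPR}.

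\section{Working covariance selection}

To gain from the remaining correlations, the working covariance must use them. We now find the best choice when $X^\top X=I$ and $\rho=\lambda\|\cdot\|_1$ with $\lambda>0$.

Let the entries of $B_*$ be iid copies of a fixed unimodal variable $\beta\not\equiv0$ that is an odd Lipschitz function of a standard normal. Let $\Sigma$ have flat powers and eigenvalues in $[1/L,L]$. Put $\mathcal R(\Omega,\lambda)=\E\|\hat B-B_*\|_F^2/(pq)$. For $t,v>0$ and $y\mid\beta\sim N(\beta,v)$, define
\[
R(t,v)=\E\{{\rm sign}(y)(|y|-t)_+-\beta\}^2,\quad H(t,v)=P(|y|>t),\quad \nu(t,v)=\frac{R-H^2v}{(1-H)^2}.
\]
Finally, let
\begin{equation}\label{eq:Rstar}
\Psi(\nu)=\frac{q}{\tr(\Sigma+\nu I)^{-1}}-\nu,\qquad R_*=\inf\big\{R(t,v):v\ge\Psi(\nu(t,v))\big\}.
\end{equation}

\begin{theorem}\label{thm:best}
In this setting the following hold.
\begin{enumerate}
\item[(i)] Every sequence $(\Omega,\lambda)$ that satisfies Assumption A has $\mathcal R(\Omega,\lambda)\ge R_*-o(1)$.
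\item[(ii)] The infimum in \eqref{eq:Rstar} is attained. At a minimizer, put
\[
c=\frac{R-Hv}{1-H},\qquad\lambda=\frac{t}{(1-H)(v+\nu)} .
\]
Then $c>0$ and $\mathcal R\{(\Sigma+cI)^{-1},\lambda\}=R_*+o(1)$.
\item[(iii)] Suppose that the empirical variance of the eigenvalues of $\Sigma$ is bounded away from zero. Then, for both $\Omega=\Sigma^{-1}$ and $\Omega=I$,
\[
\liminf_{q\to\infty}\Big\{\inf_{\lambda>0}\mathcal R(\Omega,\lambda)-R_*\Big\}>0 .
\]
\end{enumerate}
\end{theorem}

In this setting the covariance should be shrunk toward the identity even when it is known. Informally, coefficients that the lasso sets to zero stay in the residuals and act as extra uncorrelated error. A related device, which absorbs a dense part of the signal into the error covariance, appears in \cite{CHL}.

\section{Conclusion}

Under Assumption A, a penalized regression with many dependent responses reduces to one regression with a single response and the same design. The reduction gives the risk under a wrong working covariance and, for the orthogonal lasso, the best working covariance.

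Our results have several limits. The error in \eqref{eq:risk} is $o(1)$ per coefficient, so it is informative when the risk per coefficient does not vanish. Flatness excludes a fixed spread of marginal variances and strong banded dependence. We also do not treat a working covariance that is estimated jointly with $B_*$.

\appendix

\section{Solvability of equations \eqref{eq:fp1}--\eqref{eq:fp2}}

In this appendix, constants depend only on $L$. Put $\phi(f)=\min\{\rho(b):Xb=f\}$, with $\phi=\infty$ off the range of $X$. By (A1), $\phi-\alpha\|\cdot\|^2/2$ is even, closed and convex. With $\mu=X\beta$, the vector $h$ is the unique solution of
\begin{equation}\label{eq:kkt}
\xi-Wh\in\partial\phi(\mu+h).
\end{equation}
Thus $\mu+h$ is the gradient, at $\xi+W\mu$, of the convex conjugate of $f^\top Wf/2+\phi(f)$. It follows that $h$ is odd and $C$-Lipschitz in $(\beta,\xi)$. Almost everywhere, $\nabla_\xi h$ is symmetric and $0\preceq\nabla_\xi h\preceq w(H)^{-1}$.

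Writing $\beta=\psi(g)$, we regard $h$ and $r=h-\chi\xi$ as functions of $(g,\xi)$. Put $\cM(K)=q^{-1}\sum_iM_iKM_i$ and $\kappa=1-L^{-6}$.

\begin{lemma}\label{lem:fp}
If \eqref{eq:fp1} holds and $0\preceq\Delta\preceq a\,w(H)$, then
\begin{equation}\label{eq:contr}
\cM\big(\E[\nabla_\xi r\,\Delta\,\nabla_\xi r]\big)\preceq\kappa a\,w(H).
\end{equation}
Equations \eqref{eq:fp1}--\eqref{eq:fp2} have a solution, and every solution has $L^{-5}I\preceq V\preceq C_0I$.
\end{lemma}

\begin{proof}
The matrix $D=\nabla_\xi h$ satisfies $Dw(H)D\preceq D$ and $\E D=\chi$. Hence
\[
\E[(D-\chi)w(H)(D-\chi)]\preceq H(I-H)w(H)^{-1}.
\]
Fix an eigenvalue $t$ of $H$, and let $x_i$ be the $i$th summand in \eqref{eq:w}. The corresponding eigenvalues of $M_i$ and $S_i$ are $wx_i$ and $s_i=1+tx_i\in[L^{-2},L^2]$. Also $\tilde\omega_is_i/w=1-(1-t)x_i$. Since $\sum_ix_i=0$,
\[
\frac1q\sum_it(1-t)x_i^2=1-\frac1q\sum_i\frac{\tilde\omega_is_i^2}{w}\le\kappa .
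\]
This proves \eqref{eq:contr}.

Let $\mathcal V$ be the right side of \eqref{eq:fp2}. By (A2), $\mathcal V\succeq L^{-5}I$. The Gaussian Poincar\'e inequality gives $\cov(r)\preceq\E[\nabla_\xi r\,V\,\nabla_\xi r]+CI$. Suppose that \eqref{eq:fp1} holds and $V\preceq\mathcal V$. By \eqref{eq:contr}, the least $a$ with $V\preceq a\,w(H)$ satisfies $a\le\kappa a+C$. Hence $V\preceq C_0I$ for some $C_0\ge1$.

On the compact convex set $\{0\preceq H\preceq I,\ L^{-5}I\preceq V\preceq2C_0I\}$, consider the self-map
\[
(H,V)\mapsto\big(w(H)^{1/2}\E[\nabla_\xi h]w(H)^{1/2},\ \min(\mathcal V,2C_0)\big),
\]
where the minimum acts on eigenvalues. It is continuous because $\E[\nabla_\xi h]=\E[h\xi^\top]V^{-1}$. Brouwer's theorem gives a fixed point. There \eqref{eq:fp1} holds and $V\preceq\mathcal V$, so $V\preceq C_0I$ and the truncation is inactive.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

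We prove three lemmas and then the theorem. Let $N=pq$, and split $N\times N$ matrices into $p\times p$ blocks $A_{kl}$. ``Bounded'' means bounded by a nonrandom constant that does not depend on $q$. All matrices below have bounded operator norm.

With $\|\cdot\|_4$ the Schatten norm, define
\[
[A]_2=\big(N^{-1}\E\|A\|_F^2\big)^{1/2},\qquad [A]_4=\Big(N^{-1}\sum_{k,l}\E\|A_{kl}\|_4^4\Big)^{1/4}.
\]
Call $A$ \emph{diffuse} if $[A]_4\to0$. Multiplication by a block-diagonal matrix preserves diffuseness. The inequalities $\|A_{kl}\|_4^4\le\|A\|^2\|A_{kl}\|_F^2$ and $\|A_{kk}\|_F^2\le\sqrt p\,\|A_{kk}\|_4^2$ give
\begin{equation}\label{eq:norms}
[A]_4^2\le C[A]_2,\qquad [\diag(A_{11},\dots,A_{qq})]_2\le[A]_4 .
\end{equation}

Let $x,y$ be independent standard Gaussian vectors, and put $x_\tau=\tau x+(1-\tau^2)^{1/2}y$. We use the Gaussian covariance identity
\begin{equation}\label{eq:cov}
\cov\{f(x),f'(x)\}=\int_0^1\E\sum_i\partial_if(x)\,(\partial_if')(x_\tau)\,d\tau
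\end{equation}
for two Lipschitz functions $f$ and $f'$.

Call a three-index tensor \emph{regular} if contracting any one index with any unit vector gives a matrix of bounded Frobenius norm. View it as a list of matrices $T_c$. For regular $T,T'$ and arbitrary matrices $K,F$,
\begin{equation}\label{eq:tensor}
\Big\|\sum_{c,c'}K_{cc'}T_cFT'_{c'}\Big\|_F\le C\min\big\{\|K\|_4\|F\|_4,\ \|K\|\,\|F\|_F\big\}.
\end{equation}
To see this, pair the sum with a matrix $Z$ of unit Frobenius norm. In the singular bases of $Z$, $F$ and $K$, the pairing is $\sum z_af_bk_c(T_c)_{ab}(T'_c)_{ba}$, where $z,f,k$ are the singular values. By Cauchy--Schwarz, the weights $|(T_c)_{ab}(T'_c)_{ba}|$ have bounded sums over any two indices. H\"older's inequality with exponents $(2,4,4)$ or $(2,2,\infty)$ gives \eqref{eq:tensor}.

Call a smooth map $\Theta:\R^d\to\R^{p\times p}$, with $d=O(p)$, regular if $\|\Theta\|$ is bounded and the tensor $(\partial_c\Theta)_c$ is regular, uniformly in the argument. Such maps are Lipschitz in Frobenius norm. They are closed under sums, products and transposition.

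A \emph{local} matrix is $D=\diag\{\Theta(z_1),\dots,\Theta(z_q)\}$, where $\Theta$ is regular and $z=(z_1,\dots,z_q)$ is a smooth function of $x$ with bounded Jacobian. It is \emph{centered} if $[\E D]_2\to0$. A \emph{word} of fixed length $\ell\ge0$ is a product $A_0D_1A_1\cdots D_\ell A_\ell$, where the $A_j$ are nonrandom and diffuse and the $D_j$ are local and centered. No independence is assumed.

\begin{lemma}\label{lem:word}
(i) Every word $A$ is diffuse. (ii) If $D,D'$ are local and one of them is centered, then $[\E(DAD')]_2\to0$.
\end{lemma}

\begin{proof}
Part (i) is immediate for length zero. Assume it for lengths up to $\ell$. We prove (ii) for length $\ell$, and then (i) for length $\ell+1$.

By transposing, we may assume that $D$ is centered. Then $[\E D\,\E(AD')]_2\to0$. Put $D_{\ell+1}=D'$, and write $AD'=A^-D_jA^+$ for each $j\le\ell+1$. The prefix $A^-$ is a word of length at most $\ell$, so it is diffuse. By \eqref{eq:cov} and the product rule, $\E(DAD')-\E D\,\E(AD')$ is a sum over $j$ of terms $\int_0^1\E[UA^+(x_\tau)]\,d\tau$, where
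\[
U=\sum_i\partial_iD(x)\,A^-(x_\tau)\,(\partial_iD_j)(x_\tau).
\]
Let $z,z'$ be the arguments of $D,D_j$, and let $T^k,T'^l$ be the derivative tensors of their blocks. Put $K=\nabla z(x)\nabla z'(x_\tau)^\top$. Then
\[
U_{kl}=\sum_{c,c'}(K_{kl})_{cc'}T^k_cA^-_{kl}T'^l_{c'},\qquad\sum_{k,l}\|K_{kl}\|_4^4\le\|K\|^2\|K\|_F^2\le CN .
\]
By \eqref{eq:tensor} and Cauchy--Schwarz, $[U]_2\le C[A^-]_4\to0$ uniformly in $\tau$. This proves (ii).

Now let $A=A_0D_1A'$ have length $\ell+1$. Part (ii) gives $[\E A]_2\to0$, so $\E A$ is diffuse by \eqref{eq:norms}. The Maurey--Pisier inequality \cite[Theorem 2.2]{Pis} states that
\[
\E\Phi\{A(x)-\E A\}\le\E\Phi\Big\{\frac\pi2\sum_iy_i\partial_iA(x)\Big\}
\]
for convex $\Phi$. We use it with $\Phi(A)=\sum_{k,l}\|A_{kl}\|_4^4$. The directional derivative is a sum of $\ell+1$ terms
\[
A^-\diag_a\Big(\sum_c\gamma_{ac}T^a_c\Big)A^+,\qquad\gamma=\nabla z(x)\,y,
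\]
where $A^-$ and $A^+$ are now both shorter words. Given $x$, the vector $\gamma$ is Gaussian with bounded covariance. By Jensen's inequality we may replace it by a constant times a standard Gaussian vector.

The $(k,l)$ block of such a term is $\sum_{a,c}\gamma_{ac}U_{ac}$, where $U_{ac}=A^-_{ka}T^a_cA^+_{al}$. Wick's formula, with Cauchy--Schwarz for the crossing pairing, gives
\[
\E_\gamma\Big\|\sum\gamma_{ac}U_{ac}\Big\|_4^4\le\Big\|\sum U_{ac}U_{ac}^\top\Big\|_F^2+2\Big\|\sum U_{ac}^\top U_{ac}\Big\|_F^2 .
\]
Here $\sum U_{ac}U_{ac}^\top$ is the $k$th diagonal block of $A^-\diag_a(\Xi_{al})A^{-\top}$, where
\[
\Xi_{al}=\sum_cT^a_cA^+_{al}A^{+\top}_{al}T^{a\top}_c,\qquad\|\Xi_{al}\|_F\le C\|A^+_{al}\|_4^2
\]
by \eqref{eq:tensor}. Summed over $k$ and $l$, the first term is therefore at most $C\sum_{a,l}\|A^+_{al}\|_4^4$. By symmetry, the second is at most $C\sum_{k,a}\|A^-_{ka}\|_4^4$. Both have expectation $o(N)$, so $A-\E A$ is diffuse.
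\end{proof}

\begin{lemma}\label{lem:clt}
Let $F(x)\in\R^d$ be smooth, with mean zero and bounded Jacobian. Put $\mathcal K=\int_0^1\nabla F(x_\tau)\nabla F(x)^\top d\tau$, so that $\E\mathcal K=\cov F$. For bounded $K\succeq0$ and $0<\delta<1$,
\[
d_W^2\{F,N(0,K)\}\le C\delta^2d+C\delta^{-4}\,\E\|\mathcal K-K\|_F^2 .
\]
\end{lemma}

\begin{proof}
A Stein kernel of $F$ is a matrix function $\Upsilon$ with $\E[F\varphi(F)]=\E[\Upsilon(F)\nabla\varphi(F)]$ for smooth test functions $\varphi$. By \cite[Proposition 3.1]{LNP}, a centered vector with such a kernel satisfies $d_W^2\{F,N(0,I)\}\le\E\|\Upsilon-I\|_F^2$.

Let $\gamma$ be an independent standard Gaussian vector. By \eqref{eq:cov}, the conditional expectation of $\mathcal K+\delta^2I$ given $F+\delta\gamma$ is a Stein kernel of $F+\delta\gamma$. Apply the cited bound to $(K+\delta^2I)^{-1/2}(F+\delta\gamma)$ and transform back. Removing the added noise from each of the two laws costs at most $\delta\sqrt d$.
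\end{proof}

We next construct the iteration. Fix a solution $(H,V)$ and $\epsilon\in(0,1/2)$. Let $\pi=N_p(0,I)\otimes N_p(0,V)$. For $z=(g,\xi)$, put
\[
r_\epsilon(z)=\E\,r\{(1-\epsilon^2)^{1/2}z+\epsilon z'\},\qquad z'\sim\pi .
\]
This function is odd and Lipschitz. Under $\pi$, put $\Lambda=\cov(r)-\cov(r_\epsilon)$. By \eqref{eq:fp1}, the Lipschitz bound and the Poincar\'e inequality in $z'$,
\begin{equation}\label{eq:smooth}
\E\nabla_\xi r_\epsilon=0,\qquad\E\|r-r_\epsilon\|^2\le C\epsilon^2p,\qquad0\preceq\Lambda\preceq C\epsilon^2I,
\end{equation}
where $C$ depends only on $L$. By Jensen's inequality, \eqref{eq:contr} also holds for $r_\epsilon$.

The maps $\nabla_gr_\epsilon$ and $\nabla_\xi r_\epsilon$ are regular, with constants depending on $\epsilon$. Indeed, Gaussian integration by parts gives
\[
\nabla^2r_\epsilon=\epsilon^{-1}(1-\epsilon^2)\,\E\big[\nabla r\otimes\cov(z')^{-1}z'\big].
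\]
Contracting either index of $\nabla r$ with a unit vector leaves a bounded random vector. Bessel's inequality then bounds the Frobenius norm, because $V\succeq L^{-5}I$. The third index follows from the symmetry of second derivatives.

Stack the columns of $p\times q$ matrices, and put
\[
\bM=\sum_iu_iu_i^\top\otimes M_i,\qquad\bS=\sum_iu_iu_i^\top\otimes S_i,\qquad\zeta={\rm vec}(E\Omega)\sim N(0,\Gamma\otimes I).
\]
Take $\zeta'\sim N(0,I\otimes\Lambda)$ and $\xi^{(0)}\sim N(0,I\otimes V)$, independent of each other and of the data. Define
\[
e=\bS\zeta+\bM\zeta',\qquad r^{(t)}_k=r_\epsilon(g_k,\xi^{(t)}_k),\qquad\xi^{(t+1)}=\bM r^{(t)}+e .
\]
The diagonal blocks of $\bQ=\cov(e)$ average to $Q=q^{-1}\sum_i\omega_i^2\sigma_iS_i^2+\cM(\Lambda)$. Those of $\bM$ average to zero by \eqref{eq:w}. For every bounded nonrandom $K$,
\begin{equation}\label{eq:diffuse}
\bM,\qquad\bM(I\otimes K)\bM-I\otimes\cM(K),\qquad\bQ-I\otimes Q\quad\text{are diffuse.}
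\end{equation}
To verify this, note that the eigenvalues of $\bM$ and $\bS$ are fixed continuous functions of $(\tilde\omega_i,w(t),t)\in[1/L,L]^2\times[0,1]$. By Weierstrass's theorem, both matrices can be approximated in operator norm, uniformly in $q$, by finite sums $\sum_a\Omega^a\otimes K_a$ with bounded $K_a$. By (A4), each resulting term is diffuse once its average diagonal block is subtracted. Averaging diagonal blocks does not increase the operator norm, so \eqref{eq:diffuse} follows.

Let $Z^{(0)},Z^{(1)},\dots\in\R^p$ be centered, jointly Gaussian and independent of $g\sim N_p(0,I)$. Take $\cov(Z^{(0)})=V$, $\cov(Z^{(t+1)},Z^{(0)})=0$ and
\begin{equation}\label{eq:se}
\cov(Z^{(s+1)},Z^{(t+1)})=Q+\cM(R_{st}),\qquad R_{st}=\E\big[r_\epsilon(g,Z^{(s)})r_\epsilon(g,Z^{(t)})^\top\big].
\end{equation}
By \eqref{eq:fp2} and induction, $\cov(Z^{(t)})=V$ for all $t$.

\begin{lemma}\label{lem:se}
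Fix $\epsilon$ and $m$, and let $F_k=(g_k,\xi^{(0)}_k,\dots,\xi^{(m)}_k)$. Then
\[
N^{-1}\sum_kd_W^2\{F_k,(g,Z^{(0)},\dots,Z^{(m)})\}\to0 .
\]
\end{lemma}

\begin{proof}
Write $\mathbf g=(g_1,\dots,g_q)$, $\xi^{(0)}$ and $e$ as linear functions of disjoint parts of a standard Gaussian vector $x$. The iterates are odd in $x$, so they have mean zero. They also have bounded Jacobians. In this proof a prime denotes evaluation at $x_\tau$, and Lemma \ref{lem:word} is applied to functions of $(x,y)$.

We use induction on $m$ and carry a second claim. For each fixed $\tau$, there is a law $P$, not depending on $k$, with $\sum_kd_W^2\{(F_k,F_k'),P\}=o(N)$. Both claims are exact for $m=0$. Assume them for $m$, and for $t\le m$ put
\[
D_t=\diag_k\{\nabla_\xi r_\epsilon(g_k,\xi_k^{(t)})\},\qquad G_t=\diag_k\{\nabla_gr_\epsilon(g_k,\xi_k^{(t)})\}.
\]
Call a nonrandom matrix $I\otimes K$ \emph{constant}. Since regular maps are Lipschitz, the first claim and \eqref{eq:smooth} show that each $D_t$ is centered. The second shows that every local matrix with arguments $(F_k,F_k')$ is a constant plus a centered local matrix.

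\emph{Step 1: products of Jacobians.} The Jacobians $J_t=\nabla\xi^{(t)}$ satisfy
\[
J_{t+1}=\bM D_tJ_t+\bM G_t\nabla\mathbf g+\nabla e .
\]
Call a possibly empty product $\Pi=\bM D_{t_1}\cdots\bM D_{t_j}$ a chain. For $t\le m+1$, $J_t$ is a sum of terms $\Pi\bM G_s\nabla\mathbf g$, $\Pi\nabla e$ and $\Pi\nabla\xi^{(0)}$. Hence $J_sJ_t'^\top$ is a sum of terms $\Pi_1U\Pi_2'^\top$. Here the core $U$ is $\bQ$, a constant, or $\bM D\bM$ with $D$ local in $(F_k,F_k')$.

By \eqref{eq:diffuse}, each core is a constant plus a sum of words. Placing a word between the two chains gives a word. Placing a constant between two nonempty chains gives two shorter chains around the new core $\bM D_a(I\otimes K)D_b'^\top\bM$. We repeat this until a chain is empty. For $s,t\le m+1$ we obtain
\begin{equation}\label{eq:red}
J_sJ_t'^\top=\text{constant}+\sum AD+\sum DA,\qquad J_t(\nabla\mathbf g)^\top=\sum AD,
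\end{equation}
where each sum has boundedly many terms, each $A$ is a word and each $D$ is local.

\emph{Step 2: normality.} Extend $F_k$ to include $\xi_k^{(m+1)}$. By Lemma \ref{lem:word}(i) and \eqref{eq:norms}, the sums in \eqref{eq:red} have negligible diagonal blocks. Thus, for every $\tau$,
\begin{equation}\label{eq:kernel}
\sum_k\E\|\nabla F_k(x_\tau)\nabla F_k(x)^\top-K(\tau)\|_F^2=o(N)
\end{equation}
for a nonrandom $K(\tau)$. We may take $K(\tau)$ to be the average expectation of these products, since that choice minimizes the left side.

Regard $(F_k,F_k')$ as a function of $(x,y)$. The blocks of its matrix $\mathcal K$ are integrals over $u\in[0,1]$ of the products in \eqref{eq:kernel}. The diagonal blocks use correlation $u$. The off-diagonal blocks use correlation $\tau u$ and carry a factor $\tau$. Apply dominated convergence and Lemma \ref{lem:clt}, with $K$ the average covariance of the vectors $(F_k,F_k')$. Letting $q\to\infty$ and then $\delta\to0$ proves the second claim for $m+1$.

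\emph{Step 3: covariances.} For $s,t\le m$, identity \eqref{eq:cov} gives
\[
\cov(r^{(s)},r^{(t)})=\int_0^1\E\big[(D_sJ_s+G_s\nabla\mathbf g)(D_t'J_t'+G_t'\nabla\mathbf g)^\top\big]\,d\tau .
\]
Insert \eqref{eq:red}. Each term is either block diagonal or a word between two local matrices, one of which is $D_s$ or $D_t'^\top$. By Lemma \ref{lem:word}(ii), the covariance is block diagonal up to $o(1)$ in $[\cdot]_2$.

For random vectors $a,b$, Bessel's inequality gives $\|\E ab^\top\|_F^2\le\|\E aa^\top\|\,\E\|b\|^2$. The covariances here are bounded by the Poincar\'e inequality. The couplings in the induction hypothesis therefore identify the diagonal blocks, and
\[
[\cov(r^{(s)},r^{(t)})-I\otimes R_{st}]_2\to0 .
\]
The covariances of $r^{(s)}$ with $e$ and with $\xi^{(0)}$ are sums of matrices $\E[D_s\Pi]$ times bounded nonrandom matrices. They vanish in $[\cdot]_2$ by Lemma \ref{lem:word}(ii), or by centering when $\Pi$ is empty. The diagonal blocks of $\cov(\xi^{(t)},\mathbf g)$ are negligible for $t\le m+1$ by \eqref{eq:red}.

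Consequently $q^{-1}\sum_k\cov(F_k)$ differs from the covariance of $(g,Z^{(0)},\dots,Z^{(m+1)})$ by $o(\sqrt p)$ in Frobenius norm. Lemma \ref{lem:clt} and \eqref{eq:kernel} now give the first claim for $m+1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:fp} gives a solution. We first show that the iteration settles down. If $(Z,Z')$ is an exchangeable centered Gaussian pair with marginal covariance $V$ and $f$ is Lipschitz, then
\begin{equation}\label{eq:herm}
\E\{f(Z)-f(Z')\}^2\le\E\big[\nabla f(Z)^\top\cov(Z-Z')\nabla f(Z)\big].
\end{equation}
To prove this, choose coordinates in which $V=I$ and $\cov(Z,Z')=\diag(c_j)$. Let $f_a$ be the Hermite coefficients of $f$. The two sides are $2\sum_af_a^2(1-\prod_jc_j^{a_j})$ and $2\sum_af_a^2\sum_ja_j(1-c_j)$. Now use $1-cc'\le(1-c)+(1-c')$ on $[-1,1]$.

By \eqref{eq:se} and induction, $(Z^{(t)},Z^{(t+1)})$ is exchangeable. Put $\Delta_t=\cov(Z^{(t+1)}-Z^{(t)})$. Applying \eqref{eq:herm} to linear functionals of $r_\epsilon(g,\cdot)$ gives
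\[
\Delta_{t+1}\preceq\cM\big(\E[\nabla_\xi r_\epsilon\,\Delta_t\,\nabla_\xi r_\epsilon]\big).
\]
Thus $\|\Delta_t\|\le C\kappa^t$ by \eqref{eq:contr}. Here and below, $C$ depends only on $L$.

Let $\mathbf h$ and $\mathbf r$ stack the unsmoothed vectors $h(g_k,\xi_k^{(t)})$ and $r(g_k,\xi_k^{(t)})$. Define
\[
\mathbf d=\xi^{(t)}-\bM\mathbf r-\bS\zeta=(\xi^{(t)}-\xi^{(t+1)})+\bM(r^{(t)}-\mathbf r)+\bM\zeta' .
\]
Lemma \ref{lem:se} and \eqref{eq:smooth} give $\limsup_qN^{-1}\E\|\mathbf d\|^2\le C(\kappa^t+\epsilon^2)$.

Write $\boldsymbol\Omega=\Omega\otimes I$ and $\mathbf W=I\otimes W$. The definitions of $S_i$ and $M_i$ give
\[
\bS^{-1}\mathbf d=\xi^{(t)}+(\boldsymbol\Omega-\mathbf W)\mathbf h-\zeta .
\]
Put $\boldsymbol\mu={\rm vec}(XB_*)$, $\hat{\mathbf h}={\rm vec}\{X(\hat B-B_*)\}$ and $\Phi(f)=\sum_k\phi(f_k)$. By \eqref{eq:kkt} and the optimality condition for \eqref{eq:est},
\[
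\zeta+\bS^{-1}\mathbf d-\boldsymbol\Omega\mathbf h\in\partial\Phi(\boldsymbol\mu+\mathbf h),\qquad\zeta-\boldsymbol\Omega\hat{\mathbf h}\in\partial\Phi(\boldsymbol\mu+\hat{\mathbf h}).
\]
Since $\hat\xi=\zeta-(\boldsymbol\Omega-\mathbf W)\hat{\mathbf h}$, the second inclusion is \eqref{eq:kkt} for each column. Also $\rho(\hat B_k)=\phi(X\hat B_k)$, so $\hat B_k$ solves \eqref{eq:single}.

By (A1), $\boldsymbol\Omega+\partial\Phi$ is strongly monotone with constant $1/L$. Hence $\|\mathbf h-\hat{\mathbf h}\|\le C\|\mathbf d\|$, and so $\|\xi^{(t)}-\hat\xi\|\le C\|\mathbf d\|$. By Lemma \ref{lem:se}, the limit superior of the left side of \eqref{eq:dec} is at most $C(\kappa^t+\epsilon^2)$. Letting $t\to\infty$ and $\epsilon\to0$ proves \eqref{eq:dec}.

For $F=X$, the map $(\beta,\xi)\mapsto F(\hat b-\beta)$ is odd and $C$-Lipschitz. Under either additional condition this holds for all bounded $F$, because $\hat b=\beta+X^{-1}h$ or $\hat b=\nabla\rho^*\{X^\top(\xi-Wh)\}$, with $\rho^*$ the conjugate of $\rho$. Then $\E\|F(\hat b-\beta)\|^2\le Cp$, and \eqref{eq:dec} shows that the expectation of the left side of \eqref{eq:risk} tends to zero. Strong monotonicity also makes $\|F(\hat B-B_*)\|_F$ a $C$-Lipschitz function of $(\mathbf g,\zeta)$. Its variance is therefore bounded, which gives convergence in $L^1$.
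\end{proof}

\section{Proof of Proposition \ref{prop:cs}}

Let $P=I-1_q1_q^\top/q$. Then $\Omega=\omega P+\omega'(I-P)$, where $0<\omega'=O(1/q)$.

\emph{Case (a).} The matrices $\Omega-\omega I$ and $\Gamma-\omega^2\Sigma_0$ have bounded norm and rank. Thus Assumption A holds for large $q$, with $\alpha=L^{-3}$ and a larger constant. Equation \eqref{eq:w} gives $W=\omega I+O(1/q)$ in operator norm. For all but one $i$, we have $S_i=I+O(1/q)$ and $M_i=O(1/q)$. Since $\cov(r)$ is bounded, \eqref{eq:fp2} gives $V=\omega^2v_0I+O(1/q)$. By \eqref{eq:kkt}, replacing $W$ by $\omega I$ amounts to changing $\xi$ by $O(\|h\|/q)$. Theorem \ref{thm:main} and the Lipschitz property of $\hat b$ give the claim.

\emph{Case (b).} Write $E=E_0+f1_q^\top$, where $E_0$ has iid $N_q(0,\Sigma_0)$ rows and $f\sim N_p(0,dI)$ is independent of it. Let $\tilde B$ solve \eqref{eq:est} with weight $\omega I$ and data $XB_*+E_0$. Theorem \ref{thm:main} applies to $\tilde B$ with $W=\omega I$ and $V=\omega^2v_0I$. It suffices to show that $\Delta=\hat B-\tilde B$ has $\|\Delta\|_F^2=O_p(p)$.

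Let $\hat s$ and $\tilde s$ be the $L_1$ subgradients in the two optimality conditions. Subtracting those conditions gives
\begin{equation}\label{eq:sub}
\lambda(\hat s-\tilde s)=z1_q^\top-X^\top X\Delta\Omega,\qquad z=\omega'X^\top f+\lambda(\omega'/\omega-1)\tilde s1_q/q .
\end{equation}
The matrix $\tilde s$ is an odd $C$-Lipschitz function of standard Gaussians. By Gaussian isoperimetry, $\E(1-|\tilde s_{jk}|)\ge2c_1$ for a constant $c_1>0$. Each $z_j$, and each row average of $1-|\tilde s_{jk}|$, is $Cq^{-1/2}$-Lipschitz. Hence $\E\|z\|^2\le Cp/q$. Since $\log p=o(q)$, with probability tending to one all these row averages exceed $c_1$ and $\max_j|z_j|<\lambda c_1/2$. We work on this event.

Let $m=\Delta1_q/q$, and let $\mathcal J$ be the set of rows with $qm_j^2>6\|(\Delta P)_{j\cdot}\|^2/c_1$. In such a row, Chebyshev's inequality shows that all but a fraction $c_1/6$ of the entries have the sign of $m_j$. Whenever $\Delta_{jk}\ne0$,
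\[
{\rm sign}(\Delta_{jk})(\hat s_{jk}-\tilde s_{jk})\ge1-|\tilde s_{jk}| .
\]
For $j\in\mathcal J$, the $j$th row average of $\hat s-\tilde s$ therefore has the sign of $m_j$ and size at least $c_1/2$. Averaging \eqref{eq:sub} over columns gives $m_j(X^\top Xm)_j<0$. Summing over $\mathcal J$ gives $\|m_{\mathcal J}\|\le L^3\|m_{\mathcal J^c}\|$, and hence $q\|m\|^2\le C\|\Delta P\|_F^2$.

The inner product of \eqref{eq:sub} with $\Delta$ is nonnegative, so $\omega\|\Delta P\|_F^2/L\le q\|z\|\|m\|$. Together these bounds give $\|\Delta\|_F^2\le Cq\|z\|^2=O_p(p)$. \qed

\section{Proof of Theorem \ref{thm:best}}

We first study \eqref{eq:Rstar} for any random variable $\sigma\in[1/L,L]$ in place of a uniformly chosen eigenvalue of $\Sigma$. By Cauchy--Schwarz,
\begin{equation}\label{eq:psi}
\Psi(\nu)=\min_{a:\,\E a=1}\E\{\sigma a^2+\nu(1-a)^2\},
\end{equation}
and the only minimizer is $a=\{\Psi(\nu)+\nu\}/(\sigma+\nu)$. Thus $\Psi$ is nondecreasing, $1/L\le\Psi\le\E\sigma$, and $\Psi(k\nu)<k\Psi(\nu)$ for $k>1$.

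Stein's identity gives $\nu\ge0$ and
\begin{equation}\label{eq:sure}
R=\E\min(y^2,t^2)+(2H-1)v,\qquad\nu+v=\frac{\E\min(y^2,t^2)}{(1-H)^2}.
\end{equation}
Hence $R$ and $\nu$ extend continuously to $t\in[0,\infty]$. We allow these endpoints in \eqref{eq:Rstar}. The next lemma shows that this does not change $R_*$.

\begin{lemma}\label{lem:min}
The infimum $R_*$ is attained. Every minimizer has $0<t<\infty$, $v=\Psi(\nu)$ and $R>Hv$, and is a limit of points with $v>\Psi(\nu)$.
\end{lemma}

\begin{proof}
Consider the scaling $(t,v)\mapsto(\sqrt k\,t,kv)$. With $Z$ standard normal, the estimation error is the projection of $-\beta$ onto $\sqrt k\,[\sqrt vZ-t,\sqrt vZ+t]$. So $R$ is nondecreasing in $k$, and strictly increasing if $t<\infty$. Every point with $v=\E\sigma$ is feasible. We may therefore minimize over the feasible part of $[0,\infty]\times[1/L,\E\sigma]$, which is compact. The scaling also shows that the constraint is active at any minimizer with $t<\infty$.

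The variable $|\beta/\sqrt{kv}+Z|$ is stochastically decreasing in $k$. By \eqref{eq:sure}, scaling by $k>1$ multiplies $\nu$ by at most $k$. It therefore makes a feasible point strictly feasible.

Let $f$ be the density of $y$, which is symmetric and unimodal. Tweedie's formula gives $\E(\beta\mid y)=y+vf'(y)/f(y)$, an odd and strictly increasing function. Put $\Delta=R-Hv$ and $J=\E[\beta y1\{|y|<t\}]>0$. Integration by parts gives $J=\int_{-t}^t(y^2-v)f(y)\,dy+2vtf(t)$. From \eqref{eq:sure},
\[
\frac t2\,\partial_tR=t^2H-2vtf(t)=\Delta-J,\qquad\frac t2(1-H)^2\,\partial_t\nu=\Delta\Big\{1-\frac{2tf(t)}{1-H}\Big\}-J .
\]
Unimodality gives $2tf(t)\le1-H$. Wherever $\Delta\le0$, both derivatives are negative, so raising $t$ preserves feasibility and lowers $R$. A minimizer with $0<t<\infty$ thus has $\Delta>0$. As $t\downarrow0$ we have $\Delta=-2vf(0)t+o(t)$, which also excludes $t=0$.

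For $y\ge1$ we have $\E(\beta\mid y)\ge m_0>0$. Hence, for large $t$,
\[
\frac{H}{2f(t)}\ge\int_0^\infty e^{-\{(t-m_0)s+s^2/2\}/v}\,ds=\frac{v}{t-m_0}\{1-O(t^{-2})\}>\frac vt .
\]
So $\partial_tR>0$ for large $t$, and $R(t,\E\sigma)<\E\beta^2=R(\infty,v)$. This excludes $t=\infty$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:best}]
The objective separates over the rows of $B$, so we may take $p=1$ and $X=1$. Here $\alpha=0$, and \eqref{eq:single} is soft thresholding with $t=\lambda/W$ and $v=V/W^2$. Put
\[
a_i=\frac{\omega_i}{(1-H)W+H\omega_i}.
\]
Then $\omega_iS_i=Wa_i$, $M_i=W(1-a_i)/(1-H)$ and ${\rm var}(r)=R-H^2v$. Equations \eqref{eq:w}--\eqref{eq:fp2} become
\begin{equation}\label{eq:scalar}
\frac1q\sum_ia_i=1,\qquad H=H(t,v),\qquad v=\frac1q\sum_i\{\sigma_ia_i^2+\nu(1-a_i)^2\}.
\end{equation}
By Theorem \ref{thm:main}, every solution has $\mathcal R(\Omega,\lambda)=R(t,v)+o(1)$.

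(i) Apply \eqref{eq:psi} to the numbers $\sigma_i$. Jensen's inequality gives $\sum_i(\sigma_i+\nu)^{-1}\le\tr(\Sigma+\nu I)^{-1}$. Hence \eqref{eq:scalar} implies $v\ge\Psi(\nu)$, and so $R(t,v)\ge R_*$.

(ii) Lemma \ref{lem:min} gives a minimizer, with $c>0$. We have $c=\nu-H(v+\nu)$. This is bounded because $\nu$ is continuous on $[0,\infty]\times[1/L,L]$. By polynomial approximation, $\Omega=(\Sigma+cI)^{-1}$ satisfies Assumption A. With $W=1/\{(1-H)(v+\nu)\}$ we get $a_i=(v+\nu)/(\sigma_i+\nu)$. Since $v=\Psi(\nu)$, this is the minimizer in \eqref{eq:psi}, and \eqref{eq:scalar} holds with $\lambda=tW$.

(iii) Suppose that the claim fails for $\Omega=\Sigma^{-1}$ or for $\Omega=I$. Take the $u_i$ to be eigenvectors of $\Sigma$. Along a subsequence, some solutions of \eqref{eq:scalar} have $R(t,v)-R_*\to0$. By Lemma \ref{lem:fp}, $v$ and $W$ stay in a compact subset of $(0,\infty)$. Passing to a further subsequence, $(t,v,W)$ converges, with $t\in[0,\infty]$, and the spectrum of $\Sigma$ converges to the law of a nonconstant $\sigma$.

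A point that is strictly feasible for the limiting problem is feasible for large $q$. By the last assertion of Lemma \ref{lem:min}, $\limsup R_*$ is at most the limiting minimum. The limit $(t,v)$ is feasible, so it is a minimizer. It therefore has $0<H<1$, $v=\Psi(\nu)$ and $R>Hv$.

Passing to the limit in \eqref{eq:scalar} shows that the limiting $a$ attains \eqref{eq:psi}. Thus $1/a=(\sigma+\nu)/(v+\nu)$ almost surely. For $\Omega=I$, $a$ is constant, which is a contradiction. For $\Omega=\Sigma^{-1}$, we have $1/a=(1-H)W\sigma+H$. The two affine functions agree at two points, so $H=\nu/(v+\nu)$. This is equivalent to $R=Hv$, again a contradiction.
\end{proof}

\end{document}
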